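# Entropic condensation of hubs in stochastic blockmodel ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** To leading order, the entropy of a sparse degree-corrected blockmodel does not depend on which degrees are placed in which block. We ask where the hubs go when this choice is left free, so that a simple graph and a partition are drawn together, uniformly, given the degree sequence and the edge counts between blocks. For power-law degrees with exponent $\gamma$ and blocks of equal total degree, we prove that there is a transition at $\gamma=3$. For $\gamma\ge3$ the hubs are shared evenly. For $2<\gamma<3$ they gather on the weakest entries of the block matrix. In every planted partition model, however weak and whether assortative or dissortative, the $N^c$ largest hubs all belong to one block, for some $c>0$. In the dissortative case this block contains every vertex of degree above $N^{(\gamma-2)/(\gamma-1)+o(1)}$, and the exponent is sharp. Two assortative blocks divide these vertices by degree, at an explicit multiple of $\sqrt N$.

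## I. Introduction

The degree-corrected stochastic blockmodel [1] describes a network by its degree sequence, a partition of its vertices into blocks, and the number of edges between each pair of blocks. Peixoto [2] obtained the entropy of several versions of this ensemble, and proposed its use as a thermodynamic potential for networks whose structure can evolve. He observed that in the sparse limit the degrees can be rearranged among the blocks at no entropic cost. He also derived corrections for simple graphs with broader degree distributions, which hold as long as the products $k_ik_j$ are small compared with the number of edges.

Scale-free networks with exponent $2<\gamma<3$ violate this condition. It is therefore natural to ask how the entropy distributes their hubs among the blocks. For assortative blocks, every correction term in [2] favours spreading the hubs evenly, since two hubs in the same block are more likely to be joined by forbidden parallel edges.

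Here we prove that the opposite happens. The entropy lost by forbidding parallel edges comes mostly from pairs with $k_ik_j$ of order $N$. The largest hubs thus interact mainly with a common pool of much smaller vertices, and they disturb this pool least when they share a block. The resulting attraction overwhelms their direct repulsion, much as in the depletion force between colloids [3]. We determine where the hubs sit for a general block matrix (Theorem 2), and show that they condense into one block in every planted partition model (Theorem 3). We then identify the condensate vertex by vertex, for any number of dissortative blocks and for two assortative blocks (Theorem 4). Theorem 1 shows that the ranges of exponents and degrees in which this occurs are sharp.

As far as we know, this question has not been considered before. Earlier entropy calculations for graphs with prescribed degrees and blocks keep the partition fixed [2, 4, 5]. The known entropic dissortativity of simple graphs [6, 7] concerns the placement of edges rather than labels. The condensation found in [8] is of a different kind, with a single vertex absorbing a large deviation of the degrees.

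Our counting uses the switchings of McKay and Wormald [9], with the bound on two-step neighbourhoods used in [10–12]. The pair cost $z-\ln(1+z)$ is due to Janson [13]. Gao and Wormald [10] used it to count scale-free graphs without blocks asymptotically, for $\gamma>1+\sqrt3$ when the degrees are as below. Our estimate is less precise than theirs, but it allows blocks and every $\gamma>2$, and it has a local form which can resolve the move of a single vertex. The dominance of pairs with $k_ik_j\asymp N$, and the constant $\pi/\sin\pi\gamma$, also appear in the clustering of these graphs [11].

The ensemble is defined in Sec. II, and the entropy of a partition is computed in Sec. III. In Sec. IV we find which degrees remain evenly divided. General block matrices are treated in Sec. V and planted partitions in Sec. VI. We conclude in Sec. VII.

## II. Blockmodels with a free partition

We number the vertices so that $k_1\ge\dots\ge k_N\ge1$, and call $i$ the *rank* of a vertex. The *volume* $\mathrm{vol}(S)$ of a set is the sum of its degrees, and $M=\sum_ik_i$. We fix $\gamma>2$, write $\alpha=\gamma-1$, and assume that

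$$
k_i\asymp (N/i)^{1/\alpha}\ \text{ for all } i,\qquad k_i\sim\kappa\,(N/i)^{1/\alpha}\ \text{ for } 1\ll i\ll N. \tag{1}
$$

Hence $M\asymp N$. To avoid divisibility obstructions, we also assume that two fixed consecutive degrees $d$ and $d+1$ each occur $\asymp N$ times. An example is $k_i=\lfloor\kappa(N/i)^{1/\alpha}\rfloor$ with $\kappa\ge1$, with a few small degrees adjusted if necessary.

The number of blocks $B\ge2$ is fixed. As in [2], $e_{rs}$ is the number of edges between blocks $r$ and $s$, or twice that number if $r=s$. We take blocks of equal volume, with

$$
e_r=\sum_se_{rs}=\frac MB,\qquad \frac{Me_{rs}}{e_re_s}=\omega_{rs}\,\bigl(1+O(1/N)\bigr), \tag{2}
$$

for a fixed nonnegative matrix $\omega$. Its smallest entry is denoted by $\omega_0$. A pair $(r,s)$ with $\omega_{rs}=\omega_0$, possibly with $r=s$, is a *weakest link*.

A partition $b=\{b_i\}$ is *admissible* if every block has volume $M/B$. The numbers of vertices in the blocks are not prescribed. Let $\Omega(b)$ be the number of simple graphs with exactly the degrees $k_i$ and the counts $e_{rs}$, and let $\mathcal S(b)=\ln\Omega(b)$. We draw a pair (partition, graph) uniformly, so that an admissible partition has probability

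$$
P(b)\propto e^{\mathcal S(b)}. \tag{3}
$$

An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. The letters $c,C$ denote positive constants which may change from line to line, and ranks are rounded when necessary.

## III. Entropy of a partition

### A. Configurations

A configuration is a pairing of the half-edges which respects the counts $e_{rs}$. The number of configurations is the same for all admissible partitions, and each simple graph corresponds to $\prod_ik_i!$ of them. Therefore

$$
\mathcal S(b)=\mathcal S_c+\ln\Xi(b),
$$

where $\mathcal S_c$ is independent of $b$, and $\Xi(b)$ is the probability that a uniform configuration is simple. We will compare $-\ln\Xi(b)$ with

$$
\Phi(b)=\sum_{i<j}\phi(\omega_{b_ib_j}z_{ij}),\qquad z_{ij}=\frac{k_ik_j}M,\qquad \phi(z)=z-\ln(1+z). \tag{4}
$$

### B. Simple graphs

We impose simplicity one condition at a time. A condition is either "no loop at $i$" or "at most one edge between $i$ and $j$". Its *cost* is minus the logarithm of its probability, given the conditions already imposed. The costs add up to $-\ln\Xi(b)$.

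Let $v(p)$ be the vertex carrying the half-edge $p$, and let $\Gamma(v)$ consist of $v$ and its neighbours. By Eq. (1),

$$
\mathrm{vol}(\Gamma(v))\le\sum_{i\le k_1+1}k_i=O(\epsilon N),\qquad \epsilon=N^{-(1-1/\alpha)^2}.
$$

Let $i,j$ lie in blocks $r,s$. We may assume $\omega_{rs}>0$, since otherwise the cost is zero. Consider the switching

$$
\{pq,\ p'\bar p,\ q'\bar q\}\ \longleftrightarrow\ \{p\bar p,\ q\bar q,\ p'q'\},
$$

where $v(p)=i$, $v(q)=j$, and $p',q'$ belong to blocks $r,s$. It preserves the degrees and all the edge counts between blocks.

Suppose first that $i\ne j$ and that all loops have already been forbidden. Among the configurations satisfying the earlier conditions, let $a_m$ count those with exactly $m$ edges between $i$ and $j$.

From left to right, starting with $m+1$ such edges, there are $(m+1)e_re_s$ choices. We discard a choice if any of the following holds:

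- $v(p')\in\{i,j\}$, or $v(\bar p)\in\Gamma(i)\cup\Gamma(j)$;
- $v(q')\in\Gamma(v(p'))\cup\{i,j\}$, or $v(\bar q)\in\Gamma(i)\cup\Gamma(j)\cup\{v(\bar p)\}$.

This discards a fraction $O(\epsilon)$. The remaining choices put the new edges on three distinct empty pairs, so they respect the earlier conditions.

From right to left, starting with $m$ edges, there are $(k_i-m)(k_j-m)e_{rs}$ choices. We discard the fraction $O(\epsilon)$ in which $p'q'$ meets $\Gamma(v(\bar p))\cup\Gamma(v(\bar q))$. Since there are no loops, the edges $p'\bar p$ and $q'\bar q$ then occupy distinct empty pairs. Each retained switching is the inverse of a choice in the opposite direction, so

$$
(m+1)a_{m+1}=(1+O(\epsilon))\,\mu\Bigl(1-\frac m{k_i}\Bigr)\Bigl(1-\frac m{k_j}\Bigr)a_m \tag{5}
$$

for $m\le k=\min(k_i,k_j)$, where $\mu=\omega_{rs}z_{ij}$.

The cost is $\ln[\sum_ma_m/(a_0+a_1)]$. Put $\mu_\pm=(1\pm C\epsilon)\mu$ and $w_m=\prod_{l<m}(1-l/k)^2$. Comparing every $a_m$ with $a_1$ through Eq. (5) gives

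$$
\phi(\mu_-)+\ln\langle w_X\rangle\ \le\ \text{cost}\ \le\ \phi(\mu_+),
$$

where $X$ is Poisson with mean $\mu_-$.

If $\mu_-^2\le k/2$, the inequality $w_m\ge1-m(m-1)/k$ gives $\langle w_X\rangle\ge1-\mu_-^2/k$. Otherwise we use that $X\le2\mu_-$ with probability at least $1/2$. Since $\mu/k=O(k_1/N)\to0$, we have $w_X\ge e^{-8\mu_-^2/k}$ on this event. In both cases $\ln\langle w_X\rangle=O(\mu^2/k)$. As $z\phi'(z)\le2\phi(z)$, we obtain

$$
\text{cost}=(1+O(\epsilon))\,\phi(\mu)+O\bigl(z_{ij}\max(k_i,k_j)/M\bigr). \tag{6}
$$

For $i=j$, let $a_m$ count the configurations with $m$ loops at $i$. The left-to-right count did not require the absence of loops, and there are at most $k_i^2e_{rr}$ inverse choices. Hence $(m+1)a_{m+1}\le Cz_{ii}a_m$, and the cost is $O(z_{ii})$. Imposing first the loop conditions and then the pair conditions gives Eq. (7) below.

Now let two admissible partitions agree outside a set $S$. The half-edges of $S$ can be permuted so as to turn one assignment of half-edges to blocks into the other. The probability that the graph induced outside $S$ is simple is therefore *exactly* the same for both. We impose this event first, then the loop conditions in $S$, and then the remaining pair conditions. Only the last two stages produce an error, which gives Eq. (8).

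**Lemma 1.** *Uniformly over admissible partitions,*

$$
\mathcal S(b)=\mathcal S_c-(1+O(\epsilon))\,\Phi(b)+O\Bigl(\sum_ik_i^2/N\Bigr). \tag{7}
$$

*If $b$ and $b'$ agree outside $S$, then*

$$
\mathcal S(b')-\mathcal S(b)=\Phi(b)-\Phi(b')+O\Bigl(\epsilon\sum_{i\in S}\sum_j\phi(z_{ij})+\frac{k_1\mathrm{vol}(S)}N\Bigr). \tag{8}
$$

## IV. Evenly divided degrees

### A. Exponents $\gamma\ge3$

Here $\sum_ik_i^2=O(N\ln N)$. Since $\phi(z)\le z^2/2$, Eq. (7) gives $\mathcal S(b)=\mathcal S_c-O(\ln^2N)$.

To count the admissible partitions, choose the labels independently and uniformly. Form $B-1$ disjoint families of $cN$ couples, each couple having degrees $d$ and $d+1$. In family $r$, consider the couples which are split between blocks $r$ and $B$, and condition on everything except their orientations. The volumes of blocks $1,\dots,B-1$ are then independent shifted binomial variables.

With probability at least $1/2$, each of these has $\asymp N$ trials and, by Chebyshev's inequality, a mean within $O(\sqrt{N\ln N})$ of $M/B$. A fraction $N^{-O(1)}$ of all partitions is thus admissible, and

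$$
P(b)\le B^{-N}e^{O(\ln^2N)}. \tag{9}
$$

### B. Exponents $2<\gamma<3$

From now on $1<\alpha<2$. The relevant scale of ranks is

$$
T=\frac{\kappa^{2\alpha}N^2}{M^\alpha}\asymp N^{3-\gamma},\qquad\text{with}\quad k_T\asymp N^{(\gamma-2)/(\gamma-1)}.
$$

Indeed $z_{ij}\asymp(T/ij)^{1/\alpha}$, and the two sides are asymptotically equal when $1\ll i,j\ll N$. For fixed $a>a'\ge0$ we have $\phi(az)-\phi(a'z)\asymp\min(z,z^2)$. Summing powers, with $x=T/i$ and $R\ge1$, we find

$$
\sum_j\phi(z_{ij})=O\bigl(\min(x,x^{2/\alpha})\bigr),\qquad \sum_{j\notin[x/R,\,Rx]}\phi(z_{ij})=O(xR^{-c}). \tag{10}
$$

Thus rank $i$ interacts mainly with ranks near $T/i$. In the same way,

$$
\sum_{i\le m,\,j\le n}\phi(z_{ij})=O\Bigl(T\bigl(\tfrac{mn}T\bigr)^{1-1/\alpha}\Bigr),\qquad
\sum_{i>m,\,j>n}\phi(z_{ij})=O\Bigl(T\bigl(\tfrac T{mn}\bigr)^{2/\alpha-1}\Bigr), \tag{11}
$$

and

$$
\mathrm{vol}([1,m])=O\bigl(Tk_T\,(m/T)^{1-1/\alpha}\bigr). \tag{12}
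$$

In particular $\Phi(b)=O(T\ln N)$. Since $\sum_ik_i^2\asymp k_1^2\asymp NT^{1/\alpha}$, Eq. (7) becomes

$$
\mathcal S(b)=\mathcal S_c-\Phi(b)+O(T^{1-c}). \tag{13}
$$

Moving hubs changes the block volumes, so we need a cheap way to restore them. Put $n_0=T\ln^2N$. Call a partition *mixed* if every block contains a fraction at least $1/(2B)$ of each rank interval $(2^ln_0,2^{l+1}n_0]\subset[1,N]$, $l\ge0$, and of each of the degree classes $d$ and $d+1$.

Suppose that a mixed partition has all its volumes within $uk_T$ of $M/B$, where $1\le u\le T/\ln^3N$. We can equalize them by at most $B$ transfers of volume from one block to another. In each transfer, we repeatedly move the largest unused vertex of rank above $n_0$ in the source block whose degree does not exceed the amount $D$ still to be moved.

While $D$ exceeds a constant, mixedness and Eq. (1) supply such a vertex with degree at least $c\min(D,k_{n_0})$. Since $k_{n_0}\ge ck_T/\ln^2N$, there are $O(u\ln^2N)=o(n_0)$ steps, and no interval is exhausted. The bounded remainder is moved by exchanging vertices of degrees $d+1$ and $d$. We call this procedure *rebalancing*. It relabels $O(u\ln^2N)$ vertices, all of rank above $n_0$, with total degree $O(uk_T)$.

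**Lemma 2.** *Fix $0<\rho\le1/4$ and prescribe the labels of the ranks up to $m=T^{1-\rho}$. Choose the other labels independently, so that they contribute the same expected volume to every block. Suppose that above rank $n_0$ each label has probability $1/B+o(1)$, uniformly. Then the partition is admissible with probability at least $\exp(-T^{1-c})$, where $c=c(\rho)>0$.*

Indeed, by the inequalities of Hoeffding and Chebyshev, with probability at least $1/2$ the partition is mixed and its volumes are within $O(\mathrm{vol}([1,m]))$ of $M/B$. By Eq. (12), we can rebalance it with $u=O(T^{1-\rho(1-1/\alpha)})$. Each changed label alters the probability by a bounded factor, and each outcome has at most $e^{O(u\ln^3N)}$ preimages. This proves the lemma.

For uniform labels, Lemma 2 and Eq. (13) give

$$
P(b)\le B^{-N}e^{O(T\ln N)}. \tag{14}
$$

By Hoeffding's inequality, a partition drawn from $P$ is therefore mixed w.h.p. Applied to Eqs. (9) and (14), the same inequality gives our first result.

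**Theorem 1.** *Let $U$ be a set of vertices chosen in advance, with $|U|\gg\ln^2N$ if $\gamma\ge3$, and $|U|\gg N^{3-\gamma}\ln N$ if $2<\gamma<3$. Then w.h.p. every block contains a fraction $1/B+o(1)$ of $U$.*

### C. Moving a single hub

Slightly below rank $T$ the behaviour changes. Put $\ell=(\ln N)^{4\alpha/(\alpha-1)}$, take $i\le T/\ell$, and write $x=T/i$. Suppose that $b$ is mixed and admissible, and that changing $b_i$ alone lowers $\Phi$ by at least $\theta x$, for a fixed $\theta>0$.

We make this change and rebalance with $u\asymp x^{1/\alpha}$, obtaining $b'$. By Eq. (10), each of the $O(x^{1/\alpha}\ln^2N)$ additional vertices changes $\Phi$ by $O(1)$. The error in Eq. (8) is $O(\epsilon x+x^{1/\alpha}\ln^2N)$, and each $b'$ has at most $\exp O(x^{1/\alpha}\ln^3N)$ preimages. All these contributions to the exponent are $o(x)$, because $x^{1-1/\alpha}\ge\ln^4N$. Such partitions $b$ thus have total probability at most $e^{-\theta x/2}\le N^{-2}$. Summing over $i$ gives the following.

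**Lemma 3.** *For every fixed $\theta>0$, w.h.p. no vertex $i\le T/\ell$ can lower $\Phi$ by $\theta T/i$ or more by changing its own label.*

By Eq. (1), this covers all vertices whose degree is at least

$$
k_{\rm low}=N^{(\gamma-2)/(\gamma-1)}(\ln N)^{5/(\gamma-2)}. \tag{15}
$$

## V. General block matrices

We write $\Phi(b)=\Phi_0+\mathcal E(b)$, where $\Phi_0=\sum_{i<j}\phi(\omega_0z_{ij})$. The *excess* $\mathcal E(b)$ is a sum of nonnegative pair terms. A term vanishes precisely when $(b_i,b_j)$ is a weakest link, and we call the other pairs *frustrated*.

For $1\ll i\ll T$, a Riemann sum and an integration by parts give

$$
\frac iT\sum_j\phi(\omega_0z_{ij})\to\int_0^\infty\phi(\omega_0t^{-1/\alpha})\,dt=\omega_0^\alpha\int_0^\infty\frac{z^{1-\alpha}}{1+z}\,dz=\frac{\pi\omega_0^\alpha}{\sin\pi\gamma}.
$$

Summing over $i$, with Eq. (10) for the extreme ranks, we obtain

$$
\Phi_0=\Bigl(\frac{\pi\omega_0^\alpha}{2\sin\pi\gamma}+o(1)\Bigr)T\ln T. \tag{16}
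$$

Choose a weakest link $(r,s)$. Put the ranks up to $\sqrt T$ in block $r$, and those in $(\sqrt T,T^{1-\rho}]$ in block $s$. By Lemma 2, this pattern has at least $B^Ne^{-o(T)}$ admissible completions. In any completion, a frustrated pair has both ranks on the same side of $\sqrt T$, or has a rank above $T^{1-\rho}$. Equations (10) and (11) then give $\mathcal E\le C\rho T\ln T+O(T)$, with $C$ independent of $\rho$. By Eq. (13), the partitions with $\mathcal E>2C\rho T\ln T$ have vanishing total probability. Since $\rho$ is arbitrary,

$$
\mathcal E(b)=o(T\ln T)\quad\text{w.h.p.} \tag{17}
$$

There are $\asymp T\ln T$ pairs with $k_ik_j\ge M$, and each frustrated one contributes at least a constant to $\mathcal E$. Hence almost none of them is frustrated.

More can be said if $\omega_0$ occurs at most once in each row of $\omega$, as it does generically. Fix a large $R$ and then a small $\theta'>0$. For $x=2^l\in[\ell,T/2\ell]$, let $I=(x,2x]$ and $I'=[T/Rx,RT/x]$. A frustrated pair lies in $O_R(1)$ of the rectangles $I\times I'$, and if it lies in one it costs at least $c_R>0$. By Eq. (17), all but $o(\ln N)$ of the rectangles contain at most $\theta'T$ frustrated pairs.

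In such a rectangle, some vertex of $I$ has at most $\theta'T/x$ frustrated partners in $I'$. Let $r$ be its block. The rest of $I'$ lies in the unique block $s$ with $\omega_{rs}=\omega_0$. If a vertex of $I$ were outside $r$, moving it to $r$ would gain at least $cT/x$ from the ranks in $[T/2x,T/x]$, with $c$ independent of $R$. By Eq. (10), it would lose at most $[O(R^{-c})+O_R(\theta')]T/x$. This contradicts Lemma 3, so all of $I$ lies in block $r$. We have proved the following.

**Theorem 2.** *Let $2<\gamma<3$. W.h.p., all but a vanishing fraction of the vertex pairs with $k_ik_j\ge M$ have their labels on a weakest link, and*

$$
\mathcal S(b)=\mathcal S_c-\Bigl(\frac{\pi\,\omega_0^{\gamma-1}}{2\sin\pi\gamma}+o(1)\Bigr)T\ln T. \tag{18}
$$

*If $\omega_0$ occurs at most once in each row, then w.h.p. all but $o(\ln N)$ of the rank intervals $(2^l,2^{l+1}]\subset[1,T]$ are each contained in a single block.*

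For a partition which shares every range of degrees evenly, the same Riemann sum gives Eq. (18) with $\omega_0^{\gamma-1}$ replaced by the average of $\omega_{rs}^{\gamma-1}$. Unless $\omega$ is constant, such a partition supports fewer simple graphs than a typical one, by a factor $\exp\Theta(N^{3-\gamma}\ln N)$.

## VI. Planted partitions

We now take $\omega_{rr}=\omega_{\rm in}$ and $\omega_{rs}=\omega_{\rm out}$ for $r\ne s$, with $\omega_{\rm in}\ne\omega_{\rm out}$. Either value may be zero. Set $\sigma=1$ in the assortative case $\omega_{\rm in}>\omega_{\rm out}$, and $\sigma=-1$ in the dissortative case. With $\omega_1$ the larger of the two values, a frustrated pair costs $J_{ij}=J(z_{ij})$, where

$$
J(z)=\phi(\omega_1z)-\phi(\omega_0z)=z\,g(z),\qquad g(z)=\int_{\omega_0}^{\omega_1}\frac{tz}{1+tz}\,dt. \tag{19}
$$

Up to a constant, $\Phi(b)=\sigma\sum_{i<j}J_{ij}\delta_{b_ib_j}$. What matters below is that $g$ is continuous and strictly increasing, with $g(0)=0$.

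### A. Summing over the smaller vertices

The largest hubs interact with ranks of order $T$. At these ranks the interaction, the entropy of the labels and the volume constraint all contribute at the same order, so they must be treated together.

Fix $0<\rho\le1/4$ and put

$$
m=T^{1-\rho},\qquad A=[1,T^{1/3}],\qquad H=[1,m],\qquad L=(m,N].
$$

For a labelling $\beta$ of $H$, let $\mathcal E_H(\beta)$ be the excess of the pairs inside $H$. By Eq. (11), the pairs with one end in $L$ and the other outside $A$ have total weight $O(T^{1-c})$. Only the interaction between $L$ and $A$ remains.

We use the volume constraint to subtract from this interaction a term linear in $k_i$. For $\xi\ge0$, $i\in L$ and $j\in A$, define

$$
\tilde J_{ij}=z_{ij}\Bigl[g(z_{ij})-g\Bigl(\frac{\xi k_j}M\Bigr)\Bigr],\qquad h(\xi)=\sum_{j\in A}\frac{k_j}M\,g\Bigl(\frac{\xi k_j}M\Bigr).
$$

*The sign of $\tilde J_{ij}$ is that of $k_i-\xi$, and so does not depend on $j$.* We also write

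$$
F_i=\sum_{j\in A}\tilde J_{ij}=k_i[h(k_i)-h(\xi)],\qquad \pi_i=\frac{e^{-\sigma F_i}}{e^{-\sigma F_i}+B-1},
$$

and choose $\xi$ so that

$$
\sum_{i\in L}k_i(\pi_i-1/B)=0. \tag{20}
$$

To see that this is possible, note that at $\xi=0$ the sum has sign $-\sigma$. For fixed $R\ge1$ we have $h(Rk_T)\asymp R^{\alpha-1}/k_T$. At $\xi=Rk_T$ with $R$ large, the vertices with $k_i>\xi$ contribute at most their volume, which is $O(R^{1-\alpha}Tk_T)$. All other nonzero terms have sign $\sigma$. The ranks in $(T,2T]$ have $F_i\le-1$ and contribute at least $cTk_T$ in absolute value. The sum therefore changes sign, and Eq. (20) has a solution with

$$
\xi=O(k_T),\qquad h(\xi)=O(1/k_T).
$$

In particular $F_i=o(1)$ uniformly for $i>n_0$.

In an admissible partition, each block meets $L$ in volume $M/B-O(\mathrm{vol}(H))$. Replacing $J_{ij}$ by $\tilde J_{ij}$ on $L\times A$ thus changes $\Phi$ by a constant plus $O(h(\xi)\mathrm{vol}(H))=O(T^{1-c})$. Writing $F_{is}=\sum_{j\in A:\,\beta_j=s}\tilde J_{ij}$, we obtain from Eq. (13)

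$$
P(b|_H=\beta)\propto e^{-\mathcal E_H(\beta)+O(T^{1-c})}\,Y(\beta),\qquad
Y(\beta)=\sum_{\text{admissible completions}}\ \prod_{i\in L}e^{-\sigma F_{ib_i}}. \tag{21}
$$

We now bound $Y(\beta)$. If $a$ and $a'$ have the same sign, then

$$
e^{a+a'}+1-e^a-e^{a'}=(e^a-1)(e^{a'}-1)\ge0. \tag{22}
$$

Dropping the volume constraint and applying Eq. (22) repeatedly gives

$$
Y(\beta)\le\prod_{i\in L}\sum_se^{-\sigma F_{is}}\le\prod_{i\in L}\bigl(e^{-\sigma F_i}+B-1\bigr)=:Y_*. \tag{23}
$$

This bound is nearly attained by any labelling $\beta'$ which is constant on $A$, say equal to $r$. The ratio $Y(\beta')/Y_*$ is the probability of admissibility when each $i\in L$ independently joins block $r$ with probability $\pi_i$, and otherwise joins one of the other blocks uniformly. By Eq. (20) and Lemma 2, this ratio is at least $\exp(-T^{1-c})$.

Suppose instead that $\beta_j\ne\beta_{j'}$ for some $j,j'\le T^\delta$, where $0<\delta<\rho$. For $i\in(T^{1-\delta},2T^{1-\delta}]\subset L$ we have $z_{ij}\ge c$, while $\xi k_j/M$ is both $O(1)$ and $o(z_{ij})$. Hence $\tilde J_{ij}\ge c$, and likewise $\tilde J_{ij'}\ge c$. We can then arrange that the last application of Eq. (22) has $|a|,|a'|\ge c$. Its right side is at least $c\max(1,e^{a+a'})$, which is a fixed fraction of $e^{a+a'}+B-1$. Each of these ranks therefore loses a constant factor in Eq. (23), and $Y(\beta)\le Y_*\exp(-cT^{1-\delta})$.

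Inserting these bounds in Eq. (21), and using $P(b|_H=\beta')\le1$, we arrive at the following.

**Lemma 4.** *There is $\eta=\eta(\rho)>0$ such that, for all labellings $\beta,\beta'$ of $H$ with $\beta'$ constant on $A$,*

$$
\ln P(b|_H=\beta)\le\mathcal E_H(\beta')-\mathcal E_H(\beta)+O(T^{1-\eta}). \tag{24}
$$

*If $0<\delta<\rho$ and $\beta$ is not constant on $[1,T^\delta]$, then $cT^{1-\delta}$ can be subtracted from the right side.*

### B. The largest hubs

Take $\rho=1/4$. We claim that for every $\beta$ there is a $\beta'$, constant on $A$, with

$$
\mathcal E_H(\beta')\le\mathcal E_H(\beta)+O(T^{1-c}). \tag{25}
$$

In the dissortative case a constant $\beta'$ has zero excess. Consider then the assortative case, in which the frustrated pairs are those with equal labels.

Let $V(x)$ be the part of $\mathcal E_H(\beta)$ due to pairs not contained in $(x,T/x]$. For $T^{1/3}\le x\le T^{2/5}$, let $r$ and $s$ be most frequent labels on $I=(x,2x]$ and $I'=(T/2x,T/x]$, respectively. Assume for now that $r\ne s$. Define $\beta'$ to be $r$ on $[1,x]$, $s$ on $(T/x,m]$, and $\beta$ in between.

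By Eq. (11), the pairs of relabelled vertices cost $O(T^{1-c})$ in total. An unchanged vertex $j$ with label $r$ acquires the cost

$$
\sum_{i\le x}J_{ij}\le Cx\Bigl(\frac T{xj}\Bigr)^{1/\alpha}\le C\sum_{i\in I\setminus\{j\}:\ \beta_i=r}J_{ij},
$$

and one with label $s$ acquires

$$
\sum_{i>T/x}J_{ij}\le C\,\frac Tx\Bigl(\frac xj\Bigr)^{2/\alpha}\le C\sum_{i\in I'\setminus\{j\}:\ \beta_i=s}J_{ij}.
$$

The pairs on the right are all counted in $V(2x)-V(x)$. Therefore

$$
\mathcal E_H(\beta')\le\mathcal E_H(\beta)-V(x)+C\,[V(2x)-V(x)]+O(T^{1-c}). \tag{26}
$$

If $r=s$, we replace $s$ by any other label. The acquired costs sum to $O(T)$ by Eq. (11), while the pairs in $I\times I'$ show that $V(2x)-V(x)\ge cT$. So Eq. (26) still holds.

Now let $x$ run over the $\asymp\ln T$ values $2^lT^{1/3}\le T^{2/5}$, $l\ge0$. If $V(2x)\le(1+1/C)V(x)$ for one of them, Eq. (25) follows. Otherwise $V$ grows geometrically over all these scales. Since $V=O(T\ln T)$, this forces $V(2T^{1/3})=O(T^{1-c})$, and Eq. (25) follows with $x=T^{1/3}$.

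Choose $\delta>0$ smaller than $1/4$, than $\eta(1/4)$, and than the exponent $c$ in Eq. (25). By Lemma 4, each $\beta$ which is not constant on $[1,T^\delta]$ has probability at most $\exp(-cT^{1-\delta})$. There are only $B^{T^{3/4}}$ labellings of $H$, so w.h.p. the first $T^\delta$ vertices share a block $r$.

This also determines the behaviour of their partners. For $T^{1-\delta/2}\le i\le T/\ell$, Eq. (10) shows that the first $T^\delta$ vertices account for all but a vanishing fraction of $\sum_jJ_{ij}\asymp T/i$. By Lemma 3, such a vertex belongs to $r$ in the dissortative case and avoids $r$ in the assortative case.

**Theorem 3.** *Let $2<\gamma<3$, $B\ge2$ and $\omega_{\rm in}\ne\omega_{\rm out}$. There is $\delta>0$ such that w.h.p. the $T^\delta$ vertices of largest degree all belong to one block. This block contains all of the ranks in $[T^{1-\delta/2},T/\ell]$ if the model is dissortative, and none of them if it is assortative.*

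By symmetry, each block is equally likely to be the one selected. To find the labels of the intermediate ranks, we use Lemma 4 again, now with $\rho=\delta/4$. If $\tau$ is any fixed labelling of $H$ which is constant on $A$, summing Eq. (24) over the $e^{o(T)}$ labellings gives

$$
\mathcal E_H(b)\le\mathcal E_H(\tau)+o(T)\quad\text{w.h.p.} \tag{27}
$$

### C. Dissortative blocks

With $\tau$ constant, Eq. (27) reads $\mathcal E_H(b)=o(T)$. For $T^{\delta/2}\le x\le T^{1-\delta/2}$, the rectangle $[x,4x]\times[T/x,2T/x]$ lies in $H\times H$, and $J_{ij}\ge c$ on it. It thus contains only $o(T)$ pairs with different labels. By averaging over the second coordinate, all but $o(x)$ vertices of $[x,4x]$ share one label, uniformly in $x$.

The intervals for $x$ and $2x$ overlap, so this label is the same for all $x$. By Theorem 3 it is the label $r$ of the largest hubs. By Eq. (10), any vertex $i\in[T^\delta,T^{1-\delta/2}]$ outside block $r$ could then lower $\Phi$ by $cT/i$ by joining it. Lemma 3 excludes this, so all ranks up to $T/\ell$ belong to block $r$.

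### D. Two assortative blocks

Let $B=2$ and $\sigma=1$. We name the blocks $\pm1$, with the largest hubs in block $+1$. In the coordinate $u=\ln(i/\sqrt T)$, the excess becomes the functional

$$
\mathcal I(f)=\iint K(u+v)\,\mathbf 1[f(u)=f(v)]\,du\,dv,\qquad K(t)=e^tJ(e^{-t/\alpha}).
$$

The kernel $K$ is positive and continuous, and decays exponentially in both directions. The profiles $f$ take the values $\pm1$, and equal $+1$ near $-\infty$ and $-1$ near $+\infty$. This resembles the optimal profile problem for nonlocal interfaces [14], but here it can be solved by a single identity.

Choose $u_0$ so that $f(u)-\mathrm{sgn}(u_0-u)$ has zero integral. Let $D_\pm(t)$ be the measure of the set where $f(u)=f(t-u)=\pm1$. Then

$$
D_+(t)-D_-(t)=\tfrac12\int[f(u)+f(t-u)]\,du=2u_0-t,
$$

and hence

$$
\mathcal I(f)=\int K(t)\,|t-2u_0|\,dt+2\int K(t)\min\{D_+(t),D_-(t)\}\,dt. \tag{28}
$$

The first term is minimal exactly when $2u_0$ is the median of $K$, which we denote by $2u_*$. The second vanishes for a step. The minimizer is therefore $f_*(u)=\mathrm{sgn}(u_*-u)$.

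We also need the stability of this minimum:

$$
\mathcal I(f)\to\mathcal I(f_*)\quad\Longrightarrow\quad\sup_a\,\bigl|\{u\in[a,a+1]:f(u)\ne f_*(u)\}\bigr|\to0. \tag{29}
$$

Under this hypothesis, Eq. (28) shows that $u_0\to u_*$ and that the second term tends to zero. For $t>2u_0$ the minimum in that term is $D_+(t)$. The term is thus at least $c_R$ times the squared measure of $\{f=+1\}\cap[u_0,u_0+R]$, and similarly to the left of $u_0$. Hence $f\to f_*$ in measure on bounded intervals.

It follows that the part of $\mathcal I(f)$ from outside $[-R,R]^2$ converges to the corresponding part of $\mathcal I(f_*)$, which is arbitrarily small for large $R$. Let $X$ be an interval of length two outside $(-R,R)$, on which $f=+1$ with frequency $p$. Whatever $f$ does on $-X$, the square $X\times(-X)$ contributes at least $c\min(p,1-p)$. So $f$ is nearly constant on every such interval. Overlapping intervals have the same majority value, which agrees with $f_*$ next to $\pm R$. This proves Eq. (29).

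We apply it to the sampled partition. Set $f(u)=b_{\lceil\sqrt Te^u\rceil}$ for $|u|\le U=(\tfrac12-\rho)\ln T$, and extend it by $+1$ to the left and $-1$ to the right. On $[-U,U]^2$ the relation $z_{ij}\sim(T/ij)^{1/\alpha}$ holds uniformly, and the diagonal terms satisfy $\sum_iJ_{ii}=o(T)$. This square therefore contributes at most $(2+o(1))\mathcal E_H(b)/T+o(1)$ to $\mathcal I(f)$.

By Theorem 3, $f$ already has its limiting values for $|u|\ge U-\rho\ln T$. The rest of the plane thus contributes $O\bigl(\int_{|t|\ge\rho\ln T}|t|K(t)\,dt\bigr)=o(1)$.

Let $\tau$ be the step at rank $i_*=\sqrt Te^{u_*}$. By dominated convergence, $2\mathcal E_H(\tau)/T\to\mathcal I(f_*)$. Equation (27) now gives $\mathcal I(f)\to\mathcal I(f_*)$, so Eq. (29) applies. Combined with Eq. (10), it gives, uniformly for $i=\sqrt Te^u\in[T^\delta,T^{1-\delta/2}]$,

$$
\sum_{j\ne i}J_{ij}b_j=\frac Ti\Bigl[\int K(t)\,\mathrm{sgn}(u+u_*-t)\,dt+o(1)\Bigr].
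$$

The left side is the cost of placing $i$ in block $+1$, minus that of placing it in block $-1$. The integral is strictly increasing in $u$ and vanishes at $u_*$. By Lemma 3, every such vertex with $u$ bounded away from $u_*$ has the label $f_*(u)$.

Finally, $k_{i_*}^2/M\to e^{-2u_*/\alpha}$, and the substitution $z=e^{-t/\alpha}$ turns the measure $K(t)\,dt$ into $\alpha J(z)z^{-\gamma}dz$. Together with Theorem 3 and Sec. VI C, this proves our last result.

**Theorem 4.** *Let $2<\gamma<3$, and let $k_{\rm low}$ and $J$ be given by Eqs. (15) and (19).*

*(a) If $\omega_{\rm in}<\omega_{\rm out}$, with any $B\ge2$, then w.h.p. all vertices of degree at least $k_{\rm low}$ belong to the same block.*

*(b) If $\omega_{\rm in}>\omega_{\rm out}$ and $B=2$, put $k_*=\sqrt{\zeta M}$, where $\zeta$ is determined by*

$$
\int_0^\zeta J(z)z^{-\gamma}dz=\int_\zeta^\infty J(z)z^{-\gamma}dz.
$$

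*For every fixed $\theta>0$, w.h.p. one block contains all vertices of degree at least $(1+\theta)k_*$, and the other contains all vertices of degree between $k_{\rm low}$ and $(1-\theta)k_*$.*

By Theorem 1, the exponent $(\gamma-2)/(\gamma-1)$ in $k_{\rm low}$ cannot be lowered in either case. Part (a) with $B=2$ and $\omega_{\rm in}=0$ describes a uniformly random two-coloured bipartite graph with a prescribed scale-free degree sequence: all of its hubs lie on the same side.

## VII. Conclusion

We have determined how the entropy of simple graphs distributes a power-law degree sequence among blocks of equal volume. For $\gamma\ge3$, the indifference found in the sparse limit of [2] survives, in that every sufficiently large range of degrees is shared evenly. For $2<\gamma<3$ it fails for the $N^{3-\gamma+o(1)}$ largest vertices, although the graph is still sparse and the block structure may be arbitrarily weak. In planted partitions the symmetry between the blocks is broken spontaneously. Thus, when block memberships are free to adapt, a community which holds all the largest hubs can arise without any preference of hubs for one another.

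For three or more assortative blocks we have proved that the condensate exists, but we have not determined its size. Blocks of unequal volume, and uniformly weighted multigraphs, also remain to be studied.
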